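\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsthm, amsmath, cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\FA}{{\sf FA}}
\newcommand{\MD}{{\sf MD}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}

\title{Decision Making in Networks \\ that Erase Incorrect Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Selfish agents test a binary hypothesis, each from a private signal and the decisions of some earlier agents, and a fusion agent decides last. Every agent holds its own belief about the prior and assumes that all the others share it. A star network of such agents works well when the beliefs are tuned, but can fail at every size when they are not. We show that choosing the network can replace tuning the beliefs. Suppose that the signals are conditionally i.i.d., that their log-likelihood ratio has no atoms and has all exponential moments, and that an adversary picks the beliefs from a compact set. Then the fusion agent's risk can be made to vanish if and only if no belief in the set is so extreme that an isolated agent would ignore its signal. In that case networks of depth four suffice, and the risk decays exponentially in the number of agents.

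For additive Gaussian noise, we also determine the minimax error probability over all feedforward networks, up to an additive term that vanishes as the number of agents grows. It is attained by a network that depends only on that number. Asymptotically, unknown and conflicting beliefs cost no more than the most extreme of them would cost if it were known and shared by everyone.
\end{abstract}

\section{Introduction} \label{sec:intro}
Suppose an organization must answer a yes-or-no question by consulting many people. Each person has some private evidence and a preconception, and reports the answer that seems best to him or her. People also tend to assume that others think as they do, which is called the false consensus effect \cite{RossGH1977}. So whoever reads a report interprets it through the wrong preconception. The organization usually cannot measure or change these preconceptions, but it can decide who sees whose answer. A crowdsourcing platform is in the same position when it decides which earlier labels to show to which workers.

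Seo, Raman, and Varshney \cite{SeoRV2019} modeled this situation for a star network, in which $N$ local agents decide separately and report to a fusion agent. They showed that an organizer who can \emph{set} every agent's belief attains the optimal risk exponent of cooperative detection \cite{Tsitsiklis1988}. They also found a phase transition: if the beliefs of the fusion and local agents are too far apart, a large star returns the same answer under both hypotheses. Modest disagreement is enough to cause trouble. With standard Gaussian noise, equal costs, and beliefs anywhere in $[0.37,0.63]$, no star has worst-case error probability below $0.30$ (Prop.~\ref{prop:star}).

We ask whether this failure is due to the agents or to the star. The agents remain exactly those of \cite{SeoRV2019}, including the fusion agent, but an adversary now picks their beliefs. The organizer only picks a fixed feedforward network. There are no payments, no misleading announcements, and no agent whose belief can be trusted.

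We make two contributions. First, Thm.~\ref{thm:main} characterizes the compact sets of beliefs under which learning is possible, for signals whose log-likelihood ratio has no atoms and has all exponential moments. The only obstacle is a dogmatic belief, one that no private signal can overturn. If the set contains none, a network of depth four has exponentially small risk for all assignments of beliefs at once. This covers Gaussian noise as well as heavy-tailed noise such as Cauchy. The construction uses small subnetworks, which we call experts, with the property that anyone who sees two of them disagree becomes almost indifferent, whatever his or her belief was. Under a mild further condition on the signals, the organizer need not know the signal law or the set of beliefs, at an arbitrarily slowly growing cost in the exponent (Cor.~\ref{cor:universal}).

Second, for Gaussian noise, Thm.~\ref{thm:gauss} finds the best worst-case error probability over all feedforward networks. It is $e^{-N\varepsilon}+o(1)$, where $\varepsilon$ is the probability that one signal overturns the most extreme belief when that belief favors the wrong hypothesis. The lower bound holds even if all agents share that belief and the organizer knows it. The matching network depends only on $N$.

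Several lines of work are related. With a correct common prior, Smith and S{\o}rensen \cite{SmithS2000} and Acemoglu et al.~\cite{AcemogluDLO2011} gave conditions on signals and networks for learning. Sgroi \cite{Sgroi2002} improved learning by isolating early agents, and Arieli et al.~\cite{ArieliSS2020} built networks that still learn after adversarial deletion of agents. In these works agents interpret each other correctly. Ho et al.~\cite{HoTQC2015} studied tandems of agents who know that their likelihoods are uncertain and guard against it.

For agents who misinterpret each other, Gagnon-Bartsch \cite{GagnonBartsch2014} studied mislearning caused by projecting one's own tastes onto others. Bohren and Hauser \cite{BohrenH2021} gave conditions under which sequential learning survives small misspecification, and Frick et al.~\cite{FrickII2020} gave an environment in which it does not. Seo et al.~\cite{SeoRRGV2019} optimized incorrect beliefs in a cascade. These works take the observation structure as given. We design it, and the errors in the beliefs need not be small. To our knowledge, neither the characterization nor the minimax value was known.

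Sec.~\ref{sec:model} sets up the problem. Sec.~\ref{sec:general} gives the characterization, Sec.~\ref{sec:gauss} treats Gaussian noise, and Sec.~\ref{sec:discussion} concludes. Detailed proofs are in the appendices.

\section{Problem Description and Preliminary} \label{sec:model}
\subsection{Model}
The hypothesis $H\in\{0,1\}$ has prior $\PP[H=0]=\pi_0\in(0,1)$. Local agents $1,\ldots,N$ act in order, and the fusion agent $0$ acts last. Given $H=h$, their private signals $Y_i$ are i.i.d.\ with density $f(\cdot|h)$. The two signal laws are mutually absolutely continuous. Let
\begin{align*}
L_i=\log\frac{f(Y_i|1)}{f(Y_i|0)},
\end{align*}
and write $L$ for a generic copy. We assume throughout:
\begin{enumerate}
\item[(A1)] $L$ has no atoms.
\item[(A2)] $\EE[e^{sL}|H=0]<\infty$ for every real $s$.
\end{enumerate}
Condition (A2) holds if $L$ is bounded or sub-Gaussian. Both conditions hold for $Y_i=H+Z_i$ with Gaussian, logistic, Cauchy, or Student-$t$ noise $Z_i$. In the last three cases $L$ is bounded.

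A \emph{network} $\cG$ specifies which earlier agents each agent observes. It is deterministic and known to all agents. Its \emph{depth} is the number of links in a longest chain of observations. Agent $i$ sees $Y_i$ and the tuple $X_i$ of observed decisions, and makes a decision $\wh H_i\in\{0,1\}$.

False alarms cost $c_\FA>0$ and missed detections cost $c_\MD>0$. Agent $i$ believes that $\PP[H=0]=q_i\in(0,1)$. We describe this belief by the \emph{bias}
\begin{align*}
\theta_i=\log\frac{c_\FA q_i}{c_\MD(1-q_i)}.
\end{align*}
As in \cite{SeoRV2019,SeoRRGV2019}, each agent minimizes its own perceived Bayes risk, assuming that everyone shares its belief. Formally, let $\PP^\theta_h$ be the law of the signals and decisions when $H=h$ and all agents have bias $\theta$. Agent $i$ decides $1$ if and only if $L_i>\tau_i(\theta_i,X_i)$, where the \emph{threshold} is
\begin{align}
\tau_i(\theta,x)=\theta-\log\frac{\PP_1^\theta[X_i=x]}{\PP_0^\theta[X_i=x]}. \label{eq:threshold}
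\end{align}
This defines $\PP_h^\theta$ and $\tau_i$ recursively, and on a star it is the rule of \cite{SeoRV2019}. If both probabilities in \eqref{eq:threshold} vanish, the agent may use any rule. None of our results depends on that choice.

The actual biases form an arbitrary \emph{profile} $(\theta_0,\ldots,\theta_N)$ with entries in a nonempty compact set $I\subset\mathbb R$. With $\PP_h$ and $\EE_h$ denoting the actual law and expectation given $H=h$, our criterion is
\begin{align*}
P_e(\cG,I)=\sup_{\theta_0,\ldots,\theta_N\in I}\ \max_{h\in\{0,1\}}\PP_h[\wh H_0\ne h].
\end{align*}
The true Bayes risk of the fusion agent is
\begin{align*}
R_0=c_\FA\pi_0\PP_0[\wh H_0=1]+c_\MD(1-\pi_0)\PP_1[\wh H_0=0].
\end{align*}
Its supremum over profiles is within constant factors of $P_e$, so the two vanish together and have the same exponent.

\subsection{Definition and Notation}
Logarithms are natural, and $Q$ is the standard Gaussian tail function. Let $F_h(t)=\PP_h[L\le t]$ and $\Fb_h=1-F_h$. The set
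\begin{align*}
\cS=\{t:0<F_0(t)<1\}
\end{align*}
is an open interval containing $0$. A bias outside $\cS$ is \emph{dogmatic}: an isolated agent with that bias ignores its signal. For Gaussian noise, $\cS=\mathbb R$.

The log-likelihood ratios of decisions $1$ and $0$ made with threshold $t$ are
\begin{align*}
\ell_1(t)=\log\frac{\Fb_1(t)}{\Fb_0(t)},\qquad \ell_0(t)=\log\frac{F_1(t)}{F_0(t)},
\end{align*}
with value $0$ assigned to a decision of probability zero. Since $e^{\ell_1(t)}=\EE_0[e^L|L>t]$, and similarly for $\ell_0$, each is nondecreasing where its decision is possible. Also $\ell_0\le0\le\ell_1$, with strict inequalities on $\cS$, and
\begin{align}
\Fb_0(t)\le e^{-t}\Fb_1(t),\qquad F_1(t)\le e^tF_0(t). \label{eq:basic}
\end{align}

Suppose a decision $\wh H$ is made with threshold $t$ and read by an observer who thinks the threshold was $t'$. We call $\ell_{\wh H}(t')$ its \emph{score}. When $t=t'=0$, the quantity $(2h-1)\EE_h[\ell_{\wh H}(0)]$ is a positive Kullback--Leibler divergence. By continuity there is $D>0$ such that, for all $t,t'$ in a neighborhood of $0$, the score is uniformly bounded and
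\begin{align}
(2h-1)\EE_h[\ell_{\wh H}(t')]\ge D,\qquad h=0,1. \label{eq:neutral}
\end{align}

We use Hoeffding's inequality \cite{Hoeffding1963} in the following form. A sum of $r$ independent variables with values in $[-B,B]$ falls at least $u$ below its mean with probability at most $e^{-u^2/(2rB^2)}$.

\section{Learning with Arbitrary Beliefs} \label{sec:general}
\subsection{Failure of the Star}
In a star, a change of beliefs can imitate a change of hypothesis.

\begin{prop} \label{prop:star}
Suppose $\Fb_1(\theta)=\Fb_0(\theta')$ for some $\theta,\theta'\in I$. Then every star has $P_e\ge\frac12(F_1(0)+\Fb_0(0))$, even if the fusion agent uses an arbitrary rule.
\end{prop}
\begin{IEEEproof}
Fix the fusion rule. The local decisions have the same law when $H=1$ and all local biases are $\theta$ as when $H=0$ and all are $\theta'$. The two error probabilities therefore sum to at least the minimum attainable from $Y_0$ alone, which is $F_1(0)+\Fb_0(0)$.
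\end{IEEEproof}

For Gaussian noise of variance $\sigma^2$, this applies to every interval $I$ of length at least $1/\sigma^2$ and gives $P_e\ge Q(1/(2\sigma))$. A better fusion rule is thus no remedy. The network must change how the other agents decide.

\subsection{Erasing a Belief}
Suppose an agent with bias $\theta$ observes two conditionally independent decisions. It thinks that each has false alarm probability $\alpha(\theta)$ and missed detection probability $\beta(\theta)$. If the two disagree, its threshold becomes
\begin{align}
\theta+\log\frac{\alpha(\theta)(1-\alpha(\theta))}{\beta(\theta)(1-\beta(\theta))}. \label{eq:split}
\end{align}
False consensus now works in our favor. An observer who leans toward $0$ thinks that the two agents also lean toward $0$, and so it gives more weight to the one who said $1$.

For additive logistic noise this cancels the bias exactly. The noise distribution function $G$ has density $G'=G(1-G)$. An isolated agent with bias $\theta\in\cS$ compares its signal with the point $y$ at which $G'(y-1)/G'(y)=e^\theta$. Then $\alpha(1-\alpha)=G'(y)$ and $\beta(1-\beta)=G'(y-1)$, so \eqref{eq:split} is zero.

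To obtain this effect for every signal law in our class, we replace the two isolated agents by trees. A \emph{hub of size $j$} is an agent who observes $j$ isolated agents. An \emph{expert of order $k$} observes $k^3$ hubs of each size $j=1,\ldots,k$, no two of which share an agent. The expert's tree has
\begin{align*}
m_k=1+k^4(k+3)/2
\end{align*}
agents. Let $\alpha_k(\theta)$ and $\beta_k(\theta)$ be the expert's error probabilities under $\PP^\theta_0$ and $\PP^\theta_1$.

\begin{lem} \label{lem:expert}
Let $I\subset\cS$ be compact. There are $c_1,C_1>0$ such that:
\begin{enumerate}
\item[(i)] For large $k$, $\alpha_k(\theta),\beta_k(\theta)\le e^{-c_1m_k}$ for all $\theta\in I$.
\item[(ii)] Under either hypothesis and any profile from $I$, the expert makes each decision with probability at least $e^{-C_1m_k}$.
\item[(iii)] As $k\to\infty$, $e^\theta\alpha_k(\theta)/\beta_k(\theta)\to1$ uniformly on $I$.
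\end{enumerate}
\end{lem}
\begin{IEEEproof}
See App.~\ref{app:expert}.
\end{IEEEproof}

By (i) and (iii), the threshold \eqref{eq:split} tends to zero uniformly on $I$. The idea behind (iii) comes from the exact asymptotics of Bahadur and Ranga Rao \cite{BahadurR1960}. For a long test with nonlattice log-likelihood ratios, the ratio of the two weighted errors tends to $(1-s)/s$, where $s$ is the optimizer in the Chernoff information. For one-bit decisions, however, $s$ depends on $\theta$ and the log-likelihood ratios lie on a lattice. The hubs remove both obstacles: large hubs force $s$ toward $1/2$, and hubs of different sizes share no lattice.

\subsection{Characterization of Learning}
A \emph{panel of order $k$} consists of two experts of order $k$ with disjoint trees, and $M_k=2^{k^6}$ \emph{jurors}. Each juror observes only the two experts. The network $\cG_{N,k}$ has
\begin{align}
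r=\lfloor N/(2m_k+M_k)\rfloor \label{eq:r}
\end{align}
disjoint panels, and the fusion agent observes all experts and all jurors. Any remaining agents are left unconnected. The depth is at most four.

\begin{thm} \label{thm:main}
Assume (A1) and (A2), and let $I$ be compact.
\begin{enumerate}
\item[(a)] If $I\subset\cS$, there are $k$ and $E>0$ such that $P_e(\cG_{N,k},I)\le e^{-EN}$ for all large $N$.
\item[(b)] If $I\not\subset\cS$, then $P_e(\cG,I)=1$ for every network $\cG$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For (b), give all agents a bias $\theta\in I\setminus\cS$. Suppose $F_0(\theta)=1$. By induction, each agent sees only zeros almost surely under both hypotheses, keeps the threshold $\theta$, and decides $0$. The fusion agent then always errs when $H=1$. The case $F_0(\theta)=0$ is symmetric. Part (a) is proved in App.~\ref{app:main}.
\end{IEEEproof}

The experts need not be accurate under the actual profile. When they agree, the jurors follow them. The fusion agent expects this, so it gives those jurors almost no weight. When the experts disagree, all jurors become almost indifferent. The fusion agent expects this too, so it reads their decisions almost correctly. By Lem.~\ref{lem:expert}(ii), no profile can prevent disagreement, and there are enough jurors for the split panels to outweigh all the others.

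The network depends on the problem only through $k$, so we may let $k$ grow slowly. Call the signal law \emph{regular} if $\ell_1(t)\le e^t$ and $|\ell_0(-t)|\le e^t$ for all large $t$. This holds for Gaussian noise and whenever $L$ is bounded.

\begin{cor} \label{cor:universal}
Let $g(N)\to\infty$. There is a sequence of networks $\cG_N$ of depth at most four, depending only on $g$, with the following property. For every regular signal law satisfying (A1) and (A2) and every compact $I\subset\cS$,
\begin{align*}
P_e(\cG_N,I)\le e^{-N/g(N)}\quad\text{for all large }N.
\end{align*}
\end{cor}
\begin{IEEEproof}
See App.~\ref{app:main}.
\end{IEEEproof}

\section{Asymptotic Optimality for Gaussian Noise} \label{sec:gauss}
The panels are very large, and the exponent they give is very small. We now find how many agents are really needed when $Y_i=H+Z_i$, with $Z_i$ Gaussian of mean zero and variance $\sigma^2$. Define
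\begin{align*}
\Delta=\max_{\theta\in I}|\theta|,\qquad
\varepsilon(\Delta)=\Fb_1(\Delta)=Q\Big(\sigma\Delta-\frac1{2\sigma}\Big).
\end{align*}

The network $\cG^*_N$ is built as follows.
\begin{enumerate}
\item A \emph{queue} of $n=\lfloor N^{0.95}\rfloor$ agents acts first. Each observes all its predecessors.
\item There are $r=\lfloor (N-n)/(K+M)\rfloor$ \emph{branches}, where $K=\lfloor N^{0.4}\rfloor$ and $M=\lfloor N^{0.2}\rfloor$. Each branch has $K$ \emph{challengers}, who observe the queue, and $M$ \emph{verifiers}, who observe the queue and the challengers of their branch.
\item The fusion agent observes the queue and all branches. Any remaining agents are left unconnected.
\end{enumerate}

\begin{thm} \label{thm:gauss}
Assume additive Gaussian noise with fixed $\sigma>0$. There is a sequence $\eta_N\to0$ such that, for every nonempty compact $I$,
\begin{align*}
P_e(\cG^*_N,I)\le e^{-N\varepsilon(\Delta)}+\eta_N,
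\end{align*}
whereas every network $\cG$ with $N$ local agents satisfies
\begin{align*}
P_e(\cG,I)\ge e^{-N\varepsilon(\Delta)}-\eta_N.
\end{align*}
\end{thm}
\begin{IEEEproof}
See App.~\ref{app:gauss}.
\end{IEEEproof}

The lower bound is the probability that nobody dissents when everybody holds the most extreme belief. For the upper bound, the queue produces a herd, which may be wrong. If it is wrong, each challenger dissents with probability at least about $\varepsilon(\Delta)$, whatever its belief. By the overturning principle of Smith and S{\o}rensen \cite{SmithS2000}, a single dissent cancels a herd. With Gaussian tails it does so only barely, and therefore it leaves verifiers of \emph{every} belief almost indifferent. Their decisions then settle the question. Almost all agents are challengers, which is why the two bounds match.

\begin{cor} \label{cor:size}
Assume additive Gaussian noise and fix $\delta\in(0,1)$. As $\Delta\to\infty$, the least $N$ for which some network has $P_e\le\delta$ is
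\begin{align*}
(1+o(1))\,\frac{\log(1/\delta)}{\varepsilon(\Delta)},
\end{align*}
both for $I=[-\Delta,\Delta]$ and for $I=\{\Delta\}$.
\end{cor}
\begin{IEEEproof}
Sufficiency follows from Thm.~\ref{thm:gauss}. Necessity follows from \eqref{eq:converse} in App.~\ref{app:gauss}, which holds whenever $\Delta\to\infty$ and $N\varepsilon(\Delta)$ is bounded.
\end{IEEEproof}

When $I=\{\Delta\}$, the agents are right that everyone shares their belief, and the organizer knows that belief. So disagreement, false consensus, and the organizer's ignorance together cost only a vanishing fraction of the agents.

\section{Conclusion and Discussion} \label{sec:discussion}
For the signals considered here, the failure found in \cite{SeoRV2019} is a property of the star, unless some belief is dogmatic. The same agents learn exponentially fast in a suitable network of depth four, with beliefs chosen adversarially from a compact set. For Gaussian noise, a single network is asymptotically minimax. Both constructions arrange for many agents to witness a disagreement that each of them, reasoning from its own belief, regards as evenly balanced.

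Some questions remain. Thm.~\ref{thm:gauss} is sharp at fixed error levels, but does not give the best exponent for fixed $I$ as $N\to\infty$. We do not know whether (A2) can be dropped from Thm.~\ref{thm:main}, or whether the factor $g(N)$ in Cor.~\ref{cor:universal} is necessary. Finally, our agents compute \eqref{eq:threshold} exactly. Whether people become indifferent after seeing a split decision could be tested by experiment.

\appendices
\section{Proof of Lem.~\ref{lem:expert}} \label{app:expert}
Constants in this appendix may depend on the signal law and on $I$, but not on $\theta\in I$.

\subsection{Hubs}
Let $a_j(\theta)$ and $b_j(\theta)$ be the false alarm and missed detection probabilities of a hub of size $j$ under common bias $\theta$. They are continuous on $I$ by (A1). A hub that sees only ones has threshold below $\theta$, and one that sees only zeros has threshold above $\theta$. Hence $a_j,b_j\in(0,1)$. The hub performs a likelihood ratio test with both outcomes possible, so its decision $1$ has a larger likelihood ratio than its decision $0$. Thus $a_j+b_j<1$, and the difference of the two log-likelihood ratios is
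\begin{align*}
w_j(\theta)=\log\frac{(1-a_j)(1-b_j)}{a_jb_j}>0.
\end{align*}

\begin{lem} \label{lem:hub}
(a) There is a continuous $\gamma>0$ on $I$ such that $\log a_j$ and $\log b_j$ both equal $-j\gamma(\theta)+O(\log(j+1))$, uniformly on $I$.

(b) For each $\theta\in I$ and $\omega\ne0$, some $j$ has $\omega w_j(\theta)\notin2\pi\mathbb Z$.
\end{lem}
\begin{IEEEproof}
Put $w=\ell_1(\theta)-\ell_0(\theta)$ and $x=-\ell_0(\theta)/w\in(0,1)$. If $u$ of the $j$ observed decisions are ones, their log-likelihood ratio is $z_u=w(u-jx)$. The function
\begin{align*}
s\mapsto F_0(\theta)e^{s\ell_0(\theta)}+\Fb_0(\theta)e^{s\ell_1(\theta)}
\end{align*}
is strictly convex and equals $1$ at $0$ and $1$. Let $s\in(0,1)$ be its minimizer and $e^{-\gamma}$ its minimum. Then $\gamma$ is positive and continuous in $\theta$. Tilting by $s$ gives the log-likelihood ratio of one decision mean zero, so the tilted probability of decision $1$ is $x$. With $B_j$ the binomial mass function with parameters $(j,x)$,
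\begin{align*}
a_j&=e^{-j\gamma}\sum_uB_j(u)\psi_0(z_u),\\
b_j&=e^{-j\gamma}\sum_uB_j(u)\psi_1(z_u),
\end{align*}
where $\psi_0(z)=e^{-sz}\Fb_0(\theta-z)$ and $\psi_1(z)=e^{(1-s)z}F_1(\theta-z)$. By \eqref{eq:basic},
\begin{align}
\psi_h(z)\le e^{|\theta|}e^{-\min(s,1-s)|z|}. \label{eq:psi}
\end{align}

This gives the upper bounds in (a). For the lower bounds, keep only $u=\lceil jx\rceil$ in the first sum and $u=\lfloor jx\rfloor$ in the second. There $\psi_0\ge e^{-w}\Fb_0(\theta)$ and $\psi_1\ge e^{-w}F_1(\theta)$, respectively. By Stirling's formula, $B_j(u)$ is at least a constant times $j^{-1/2}$, since $x$ stays in a compact subset of $(0,1)$.

For (b), fix $\theta$. By the de Moivre--Laplace local theorem, $\sqrt{2\pi jx(1-x)}B_j(u)$ is bounded, and it tends to $1$ uniformly when $u-jx$ is bounded. With \eqref{eq:psi}, this yields
\begin{align*}
\sqrt{2\pi jx(1-x)}\,e^{j\gamma}a_j=\Psi_0(jx)+o(1),
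\end{align*}
and the same for $b_j$ with $\Psi_1$. Here $\Psi_h(y)=\sum_{u\in\mathbb Z}\psi_h(w(u-y))$ is continuous, positive, and of period $1$. Therefore
\begin{align*}
w_j=2j\gamma+\log j+\Gamma(jx)+o(1)
\end{align*}
for a continuous function $\Gamma$ of period $1$.

Suppose $e^{\ii\omega w_j}=1$ for all $j$, and let $\xi_j=e^{\ii\omega(2j\gamma+\Gamma(jx))}$. Then $\xi_j-e^{-\ii\omega\log j}\to0$, so $\xi_{j+1}-\xi_j\to0$. By Dirichlet's approximation theorem, there are integers $d\to\infty$ along which the distances of $dx$ and $d\omega\gamma/\pi$ to $\mathbb Z$ both vanish. Along them, $\xi_{j+d}\to\xi_j$ for each $j$. Hence
\begin{align*}
\xi_{j+1}-\xi_j=\lim_d(\xi_{j+d+1}-\xi_{j+d})=0.
\end{align*}
So $\xi_j$ is constant and $e^{-\ii\omega\log j}$ converges. This is impossible, because $\log j\to\infty$ with increments tending to zero.
\end{IEEEproof}

\subsection{Parts (i) and (ii)}
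Let $S$ be the log-likelihood ratio, under common bias $\theta$, of the hub decisions seen by the expert. With $L$ the expert's own log-likelihood ratio, put $W=S+L-\theta$. Then
\begin{align}
\alpha_k=\PP^\theta_0[W>0],\qquad \beta_k=e^\theta\,\EE^\theta_0[e^W;W\le0]. \label{eq:alphabeta}
\end{align}
Also $\EE_0^\theta[e^{sS}]=\prod_{j\le k}\mu_j(s)^{k^3}$, where
\begin{align*}
\mu_j(s)=a_j^{1-s}(1-b_j)^s+(1-a_j)^{1-s}b_j^s.
\end{align*}
By continuity and Lem.~\ref{lem:hub}(a), $1-a_j$ and $1-b_j$ are bounded away from zero uniformly in $j$ and $\theta$. So, uniformly in $s\in[0,1]$,
\begin{align}
\frac{\log\EE_0^\theta[e^{sS}]}{k^3}=-\frac{\gamma k^2}{2}\min(s,1-s)+O(k\log k). \label{eq:mgf}
\end{align}
By \eqref{eq:alphabeta}, both $\alpha_k$ and $e^{-\theta}\beta_k$ are at most $\EE_0^\theta[e^{W/2}]\le e^{-\theta/2}\EE^\theta_0[e^{S/2}]$. Since $m_k\sim k^5/2$, this proves (i).

Let $p_*>0$ be the minimum of $F_h(\theta)$ and $\Fb_h(\theta)$ over $h$ and $\theta\in I$. An agent in the tree who sees only ones has threshold at most its own bias, so it decides $1$ with probability at least $p_*$. Thus the whole tree decides $1$ with probability at least $p_*^{m_k}$. The same holds for $0$, which proves (ii).

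\subsection{Part (iii)}
It suffices to prove convergence along an arbitrary sequence of biases $\theta\in I$, one for each $k$. Let $s_k$ minimize $\EE_0^\theta[e^{sS}]$ over $[0,1]$. By \eqref{eq:mgf}, $s_k\to1/2$. Let $\widetilde\PP$ have density proportional to $e^{s_kW}$ with respect to $\PP_0^\theta$. By \eqref{eq:alphabeta},
\begin{align}
\frac{e^\theta\alpha_k}{\beta_k}=\frac{\widetilde\EE[e^{-s_kW};W>0]}{\widetilde\EE[e^{(1-s_k)W};W\le0]}. \label{eq:ratio}
\end{align}
We show that the law of $W$ under $\widetilde\PP$ is asymptotically flat near zero. The argument adapts the Fourier proof of the nonlattice local limit theorem \cite{Stone1965,Durrett2019}.

Under $\widetilde\PP$, the hub decisions and $L$ are independent. For large $k$ the minimizer $s_k$ is interior, so $\widetilde\EE[S]=0$. A hub of size $j$ decides $1$ with probability $p_j=a_j^{1-s_k}(1-b_j)^{s_k}/\mu_j(s_k)$. For each fixed $j$, this is bounded away from $0$ and $1$ uniformly in $k$. The variance of $S$ is
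\begin{align*}
V=k^3\sum_{j\le k}p_j(1-p_j)w_j^2.
\end{align*}
Lem.~\ref{lem:hub}(a) gives $w_j\le C_2j$, so $V=O(k^6)$. The term $j=1$ gives $V\ge c_2k^3$.

Each centered summand of $S$ is thus at most $C_2k=o(\sqrt V)$ in absolute value, and the Lindeberg central limit theorem applies. The tilted laws of $L$ are tight, because their densities with respect to $\PP_0$ are at most $(1+e^L)/\EE_0[\min(1,e^L)]$. Hence $\varphi(\omega)=\widetilde\EE[e^{\ii\omega W}]$ satisfies
\begin{align}
\varphi(\omega/\sqrt V)\to e^{-\omega^2/2}\quad\text{for each }\omega. \label{eq:clt}
\end{align}

Next, $|1-p+pe^{\ii y}|^2=1-4p(1-p)\sin^2(y/2)$ gives
\begin{align*}
|\varphi(\omega)|\le\exp\Big(-2k^3\sum_{j\le k}p_j(1-p_j)\sin^2\frac{\omega w_j}2\Big).
\end{align*}
In particular,
\begin{align}
|\varphi(\omega)|\le e^{-2V\omega^2/\pi^2}\quad\text{if }|\omega|\le\frac{\pi}{C_2k}. \label{eq:low}
\end{align}
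Fix $\Omega>0$. The functions $\omega^{-2}\sin^2(\omega w_j(\theta)/2)$, with value $w_j(\theta)^2/4$ at $\omega=0$, are continuous on $I\times[-\Omega,\Omega]$. By Lem.~\ref{lem:hub}(b), at each point one of them is positive. By compactness, a fixed finite sum of them is bounded below by a positive constant. So there is $c_\Omega>0$ such that, for large $k$,
\begin{align}
|\varphi(\omega)|\le e^{-c_\Omega k}\quad\text{if }\frac{\pi}{C_2k}\le|\omega|\le\Omega. \label{eq:high}
\end{align}

Let $\nu_k$ be $\sqrt{2\pi V}$ times the law of $W$ under $\widetilde\PP$. Let $\chi$ be continuous and integrable, with $\wh\chi(\omega)=\int\chi(z)e^{-\ii\omega z}dz$ compactly supported. Fourier inversion gives
\begin{align*}
\int\chi(z-y)\,\nu_k(dz)=\sqrt{\frac V{2\pi}}\int\wh\chi(\omega)e^{-\ii\omega y}\varphi(\omega)\,d\omega.
\end{align*}
By \eqref{eq:low}, \eqref{eq:high}, and $V=O(k^6)$, this is bounded uniformly in $k$ and $y$. For $y=0$ it tends to $\wh\chi(0)=\int\chi$, by \eqref{eq:clt} and dominated convergence.

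Let $\chi_0$ be the sum of the Fej\'er kernel $(1-\cos z)/z^2$ and its translate by $1$. It is strictly positive, and its transform is compactly supported. Taking $\chi=\chi_0$ gives
\begin{align}
\sup_{k,y}\nu_k([y,y+1])<\infty. \label{eq:unit}
\end{align}
Now take $\chi(z)=e^{\ii uz}\chi_0(z)$ for each real $u$. L\'evy's continuity theorem shows that $\chi_0(z)\nu_k(dz)$ converges weakly to $\chi_0(z)dz$. Thus the $\nu_k$-integral of any bounded, piecewise continuous function of compact support tends to its Lebesgue integral.

Multiply the numerator and denominator of \eqref{eq:ratio} by $\sqrt{2\pi V}$. Since $s_k\to1/2$ and \eqref{eq:unit} controls the tails, both tend to $\int_0^\infty e^{-z/2}dz=2$. This proves (iii).

\section{Proof of Thm.~\ref{thm:main}(a) and Cor.~\ref{cor:universal}} \label{app:main}
Write $m=m_k$, $M=M_k$, and $\Delta=\max_{\theta\in I}|\theta|$.

\subsection{Juror Thresholds}
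When both experts decide $0$, a juror with bias $\theta$ has threshold $\theta+2\log((1-\alpha_k)/\beta_k)$. When both decide $1$, it has threshold $\theta-2\log((1-\beta_k)/\alpha_k)$. By Lem.~\ref{lem:expert} and \eqref{eq:split}, there are $0<c<C$ such that the following hold for large $k$ and all $\theta\in I$.
\begin{itemize}
\item After two zeros, the threshold lies in $[cm,Cm]$.
\item After two ones, it lies in $[-Cm,-cm]$.
\item After a split, it lies in the neighborhood where \eqref{eq:neutral} holds.
\item A split has probability at least $e^{-Cm}$ under either hypothesis and every profile.
\end{itemize}
If $L$ is bounded above and $k$ is large, no juror decides $1$ after two zeros. If $L$ is unbounded above, jurors of every bias may do so. The case of two ones is symmetric. Hence the fusion agent almost surely sees a pattern that it considers possible.

\subsection{Choice of the Order}
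Call $k$ \emph{good} if
\begin{align}
\Fb_1(cm)\,\ell_1(Cm)&\le e^{-2Cm}, \label{eq:good1}\\
F_0(-cm)\,|\ell_0(-Cm)|&\le e^{-2Cm}. \label{eq:good2}
\end{align}
We claim that infinitely many $k$ are good, and that all large $k$ are good if the law is regular.

By (A2), $\Fb_1(t)$ and $\EE_1[L;L>t]$ decay faster than any exponential. So \eqref{eq:good1} holds for large $k$ whenever $\ell_1(Cm)\le e^{Cm}$. Together with the symmetric statement, this settles the regular case.

In general, suppose \eqref{eq:good1} fails at a large $k$, and put $t=Cm_k$. Then $L$ is unbounded above and $\ell_1(t)>e^t$. Let $k'$ satisfy $cm_{k'}\ge t$ and $t'\triangleq Cm_{k'}\le e^t-1$. We have
\begin{align*}
\Fb_1(t)-\Fb_1(t')\le e^{t'}\Fb_0(t)=e^{t'-\ell_1(t)}\Fb_1(t)\le\Fb_1(t)/e,
\end{align*}
so $\Fb_1(cm_{k'})\le\Fb_1(t)\le2\Fb_1(t')$. Jensen's inequality applied to $e^{-\ell_1(t')}=\EE_1[e^{-L}|L>t']$ gives $\ell_1(t')\le\EE_1[L|L>t']$. Therefore
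\begin{align*}
\Fb_1(cm_{k'})\,\ell_1(t')\le2\,\EE_1[L;L>t']\le e^{-2t'},
\end{align*}
which is \eqref{eq:good1} at $k'$.

Fix an integer $\rho$ with $c\rho^5>C$. For large $k$, the last paragraph shows that \eqref{eq:good1} fails for at most one of $k,\rho k,\rho^2k$. Exchanging the hypotheses gives the same for \eqref{eq:good2}. One of the three orders is therefore good, and the claim follows.

\subsection{The Fusion Agent}
Take a large good $k$, and fix a profile and a hypothesis $h$. By \eqref{eq:threshold}, the fusion agent decides $1$ if and only if
\begin{align*}
L_0+U_1+\cdots+U_r>\theta_0,
\end{align*}
where $U_p$ is the log-likelihood ratio that it assigns to panel $p$. The $U_p$ are independent given $H$. Let $t'$ be the threshold that a juror of bias $\theta_0$ would use after seeing the experts of panel $p$. Then
\begin{align*}
U_p=(\theta_0-t')+\sum_{\text{jurors }i\text{ of }p}\ell_{\wh H_i}(t').
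\end{align*}
The first term comes from the experts and has absolute value at most $2Cm$.

Condition on the two experts. After a split, every juror's score satisfies \eqref{eq:neutral}. After two zeros, its mean is at most $\Fb_1(cm)\ell_1(Cm)$ and at least
\begin{align*}
\ell_0(t')\ge\log F_1(cm)\ge-2\Fb_1(cm).
\end{align*}
By \eqref{eq:good1} and (A2), this mean has absolute value at most $e^{-2Cm}$. The same holds after two ones. Consequently,
\begin{align*}
(2h-1)\EE_h[U_p]\ge M\big(De^{-Cm}-e^{-2Cm}\big)-2Cm\ge1
\end{align*}
for large $k$, because $M=2^{k^6}$ and $m=O(k^5)$.

By monotonicity of $\ell_0$ and $\ell_1$, we have $|U_p|\le B_k$ for a finite $B_k$ that does not depend on the profile. Hoeffding's inequality gives $(2h-1)\sum_pU_p>r/2$ except with probability $e^{-r/(8B_k^2)}$. On this event, by \eqref{eq:basic}, the signal $Y_0$ causes an error with probability at most $e^{\Delta-r/2}$. Hence
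\begin{align}
P_e(\cG_{N,k},I)\le e^{-r/(8B_k^2)}+e^{\Delta-r/2}. \label{eq:final}
\end{align}
For fixed $k$, the number $r$ in \eqref{eq:r} grows linearly in $N$. This proves Thm.~\ref{thm:main}(a).

For Cor.~\ref{cor:universal}, let $k=k(N)$ be the largest order with $M_k^6\le\min(g(N),N)$, or $1$ if there is none. Put $\cG_N=\cG_{N,k}$. Then $k\to\infty$, so for a regular law $k$ is eventually good. Regularity also bounds every score by $e^{Cm}$ in absolute value, so we may take $B_k=M^2$. Since $r\ge N/(4M)$, \eqref{eq:final} gives, for large $N$,
\begin{align*}
P_e\le(1+e^\Delta)e^{-N/(32M^5)}\le e^{-N/M^6}\le e^{-N/g(N)}.
\end{align*}

\section{Proof of Thm.~\ref{thm:gauss}} \label{app:gauss}
\subsection{Gaussian Facts}
Here $\Fb_h(t)=Q(\sigma t+(1-2h)/(2\sigma))$, so $F_h(-t)=\Fb_{1-h}(t)$. Put
\begin{align*}
v(t)=-\ell_0(t)>0,\qquad T(t)=t+v(t).
\end{align*}
An observer who has threshold $t$ and sees a further decision made with threshold $t$ moves to $T(t)$ after a $0$, and to $-T(-t)$ after a $1$.

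The second derivative of $\log Q$ lies in $(-1,0)$ \cite{Sampford1953}. By the mean value theorem, $-1<v'<0$. So $v$ decreases and $T$ increases, as was shown in \cite[Cor.~1]{SeoRRGV2019}. Also $T>0$, since $F_1(t)<e^tF_0(t)$.

The estimate $Q(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ gives, as $t\to\infty$,
\begin{gather}
v(t)\sim\Fb_1(t),\qquad \ell_1(t)-t\to0, \label{eq:mills}\\
\Fb_1(t+u)\sim\Fb_1(t)\quad\text{if }tu\to0. \label{eq:shift}
\end{gather}
In particular, there is $\kappa$ with $\Fb_1/\kappa\le v\le\kappa\Fb_1$ on $[0,\infty)$.

Write $\varepsilon=\varepsilon(\Delta)$. To obtain bounds uniform in $I$, it suffices to consider sequences of sets along which $N\to\infty$ and $N\varepsilon\to\lambda\in[0,\infty]$.

\subsection{Lower Bound}
There is nothing to prove if $\lambda=\infty$. So assume only that $\Delta\to\infty$ and $N\varepsilon$ is bounded. By symmetry let $\Delta\in I$, and give every agent this bias. Put $u=\Delta^{-2}$. By \eqref{eq:basic} and \eqref{eq:shift}, for large $\Delta$,
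\begin{align*}
N\Fb_0(\Delta-u)=O(e^{-\Delta})\le u/2.
\end{align*}

We claim that every agent who sees only zeros has threshold at least $\Delta-u$. Suppose this holds for all agents acting before $i$. Then they all decide $0$ with $\PP_0^\Delta$-probability at least $F_0(\Delta-u)^N\ge1-u/2$. By \eqref{eq:threshold},
\begin{align*}
\tau_i(\Delta,\mathbf 0)\ge\Delta+\log\PP_0^\Delta[X_i=\mathbf 0]\ge\Delta-u,
\end{align*}
which proves the claim by induction. Under $H=1$, all $N+1$ agents therefore decide $0$ with probability at least $F_1(\Delta-u)^{N+1}$. By \eqref{eq:shift}, uniformly over networks,
\begin{align}
P_e(\cG,I)\ge F_1(\Delta-u)^{N+1}=e^{-N\varepsilon}+o(1). \label{eq:converse}
\end{align}

\subsection{Upper Bound: The Queue}
There is nothing to prove if $\lambda=0$. Enlarging $I$ can only increase $P_e$, so the case $\lambda=\infty$ follows from the cases of finite $\lambda$. Assume then that $0<\lambda<\infty$ and $I=[-\Delta,\Delta]$. Thus $\Delta\to\infty$ and $\Delta=O(\sqrt{\log N})$. All estimates below are uniform in the profile and the hypothesis.

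In $\cG_N^*$, an agent sees every decision that the agents it observes have seen. Its threshold is therefore its bias minus the sum of the scores it assigns to the observed decisions. For each $\theta\in I$, let $t_i(\theta)$ be the threshold of an observer with bias $\theta$ after the first $i$ decisions of the queue. Then $t_0(\theta)=\theta$, and each step applies $t\mapsto T(t)$ or $t\mapsto-T(-t)$.

If $|t|\le y$ and $y\ge\Delta$, then $0<T(\pm t)\le T(y)\le y+v(\Delta)$. Hence, for every history and all $i\le n$,
\begin{align}
|t_i(\theta)|\le\Delta'\triangleq\Delta+nv(\Delta)=\Delta+O(N^{-0.05}). \label{eq:upper}
\end{align}

Define $z_1=0$ and $z_{j+1}=T(z_j)$. This sequence increases to infinity. If the last $j$ decisions are zeros, then $t_i(\theta)\ge z_j$ for every $\theta$, because $T$ is positive and increasing. After $j$ ones, $t_i(\theta)\le-z_j$. For $j\le n$ we have $jv(z_j)\le z_{j+1}\le\Delta'$, by \eqref{eq:upper} with $\theta=0$. So for large $N$,
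\begin{align}
\Fb_1(z_j)\le\kappa\Delta'/j\le(\log N)/j. \label{eq:break}
\end{align}

Call a maximal block of equal decisions in the queue a \emph{run}. A run that has reached length $j$ is broken by the next agent with conditional probability at most $\Fb_1(z_j)$. If its decisions are correct, this probability is at most $\Fb_0(z_j)<1/2$. Moreover,
\begin{align*}
\sum_j\Fb_0(z_j)\le\kappa\sum_je^{-z_j}(z_{j+1}-z_j)\le\kappa e^{v(0)}.
\end{align*}
So each correct run lasts to the end of the queue with conditional probability at least $\zeta=\prod_jF_0(z_j)>0$. Correct and incorrect runs alternate. Hence, for any fixed integer $J\ge1$, there are more than $2J$ runs with probability at most $(1-\zeta)^J$.

We next show that the last run is long. Let $d_i$ be the number of positions from the start of the $i$-th run to the end of the queue, so $d_1=n$. Put $\varrho=N^{-0.02/J}$, and condition on the history through the first decision of run $i$. For another run to start with $d_{i+1}<\varrho d_i$, run $i$ must be broken at one of at most $\varrho d_i$ lengths. For large $N$ each of these lengths exceeds $d_i/2$. By \eqref{eq:break}, this has probability at most $2\varrho\log N$.

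Thus, except with probability $(1-\zeta)^J+4J\varrho\log N$, the last run has length at least
\begin{align*}
n\varrho^{2J}=nN^{-0.04}\ge N^{0.91}/2.
\end{align*}
Letting $N\to\infty$ and then $J\to\infty$ shows that this length is reached with probability $1-o(1)$.

\subsection{Upper Bound: The Branches}
Condition on such a queue history. By symmetry, suppose its last run consists of zeros. Write $t(\theta)=t_n(\theta)$. By \eqref{eq:shift}, \eqref{eq:upper}, and \eqref{eq:break}, for large $N$ and all $\theta\in I$,
\begin{gather}
(1-o(1))\,\varepsilon\le\Fb_1(t(\theta))\le N^{-0.9}, \label{eq:rates}\\
v(t(\theta))\le N^{-0.9}. \label{eq:small}
\end{gather}
In particular, $t(\theta)\to\infty$ uniformly on $I$.

Call a branch \emph{quiet} if none of its challengers decides $1$, and \emph{active} if exactly one does. Under either hypothesis $h$, the following three statements hold with probability $1-o(1)$.

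First, every branch is quiet or active. By \eqref{eq:rates}, this fails with probability at most $rK^2N^{-1.8}\le N^{-0.4}$.

Second, all verifiers in quiet branches decide $0$. Such a verifier with bias $\theta$ has threshold $t(\theta)+Kv(t(\theta))\ge t(\theta)$. So this fails with probability at most $rMN^{-0.9}=O(N^{-0.1})$.

Third, in every active branch, the total score $\Sigma$ that the fusion agent assigns to the verifiers satisfies
\begin{align}
(2h-1)\Sigma\ge DM/2. \label{eq:verifiers}
\end{align}
Indeed, a verifier with bias $\theta$ in an active branch has threshold
\begin{align*}
t(\theta)-\ell_1(t(\theta))+(K-1)v(t(\theta)).
\end{align*}
By \eqref{eq:mills} and \eqref{eq:small}, this tends to zero uniformly on $I$. So \eqref{eq:neutral} applies to the actual thresholds and to those that the fusion agent imagines. Given the challengers' decisions, the verifiers are independent. By Hoeffding's inequality, \eqref{eq:verifiers} fails in some active branch with probability at most $re^{-c_3M}=o(1)$, for a constant $c_3>0$.

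Assume all three statements, and let $A$ be the number of active branches. The fusion agent's threshold is
\begin{align*}
\tau_0=t(\theta_0)+\Xi-A\,\ell_1(t(\theta_0))-\sum_{\text{active}}\Sigma.
\end{align*}
Here $\Xi$ accounts for the challengers who decided $0$ and the verifiers in quiet branches. By \eqref{eq:small} and monotonicity of $v$, we have $0\le\Xi\le N^{0.1}$. Also $0\le\ell_1(t(\theta_0))\le\Delta'+1$ for large $N$.

If $H=0$, then for large $N$,
\begin{align*}
\tau_0\ge t(\theta_0)+A(DM/2-\Delta'-1)\ge t(\theta_0)\to\infty.
\end{align*}
If $H=1$ and $A\ge1$, then
\begin{align*}
\tau_0\le\Delta'+N^{0.1}-DM/2\to-\infty.
\end{align*}
In both cases the fusion agent errs with probability $o(1)$.

The only remaining case is that $H=1$ and no challenger decides $1$. By \eqref{eq:rates} and $rK/N\to1$, its conditional probability is at most
\begin{align*}
\big(1-(1-o(1))\varepsilon\big)^{rK}=e^{-\lambda}+o(1).
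\end{align*}
Averaging over the queue history gives $P_e(\cG^*_N,I)\le e^{-\lambda}+o(1)$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{RossGH1977}
L.~Ross, D.~Greene, and P.~House, ``The `false consensus effect': An egocentric bias in social perception and attribution processes,'' \emph{J. Exp. Soc. Psychol.}, vol.~13, no.~3, 1977.

\bibitem{SeoRV2019}
D.~Seo, R.~K. Raman, and L.~R. Varshney, ``Decision making in star networks with incorrect beliefs,'' arXiv:1912.12284, 2019.

\bibitem{Tsitsiklis1988}
J.~N. Tsitsiklis, ``Decentralized detection by a large number of sensors,'' \emph{Math. Control Signals Syst.}, vol.~1, no.~2, 1988.

\bibitem{SmithS2000}
L.~Smith and P.~S{\o}rensen, ``Pathological outcomes of observational learning,'' \emph{Econometrica}, vol.~68, no.~2, 2000.

\bibitem{AcemogluDLO2011}
D.~Acemoglu, M.~A. Dahleh, I.~Lobel, and A.~Ozdaglar, ``Bayesian learning in social networks,'' \emph{Rev. Econ. Stud.}, vol.~78, no.~4, 2011.

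\bibitem{Sgroi2002}
D.~Sgroi, ``Optimizing information in the herd: Guinea pigs, profits, and welfare,'' \emph{Games Econ. Behav.}, vol.~39, no.~1, 2002.

\bibitem{ArieliSS2020}
I.~Arieli, F.~Sandomirskiy, and R.~Smorodinsky, ``On social networks that support learning,'' arXiv:2011.05255, 2020.

\bibitem{HoTQC2015}
J.~Ho, W.~P. Tay, T.~Q.~S. Quek, and E.~K.~P. Chong, ``Robust decentralized detection and social learning in tandem networks,'' arXiv:1501.05847, 2015.

\bibitem{GagnonBartsch2014}
T.~Gagnon-Bartsch, ``Inferential errors in social learning and markets,'' Ph.D. dissertation, University of California, Berkeley, 2014.

\bibitem{BohrenH2021}
J.~A. Bohren and D.~N. Hauser, ``Learning with heterogeneous misspecified models: Characterization and robustness,'' \emph{Econometrica}, vol.~89, no.~6, 2021.

\bibitem{FrickII2020}
M.~Frick, R.~Iijima, and Y.~Ishii, ``Misinterpreting others and the fragility of social learning,'' \emph{Econometrica}, vol.~88, no.~6, 2020.

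\bibitem{SeoRRGV2019}
D.~Seo, R.~K. Raman, J.~B. Rhim, V.~K. Goyal, and L.~R. Varshney, ``Beliefs in decision-making cascades,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~19, 2019, arXiv:1812.04419.

\bibitem{Hoeffding1963}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, 1963.

\bibitem{BahadurR1960}
R.~R. Bahadur and R.~Ranga Rao, ``On deviations of the sample mean,'' \emph{Ann. Math. Statist.}, vol.~31, no.~4, 1960.

\bibitem{Stone1965}
C.~Stone, ``A local limit theorem for nonlattice multi-dimensional distribution functions,'' \emph{Ann. Math. Statist.}, vol.~36, no.~2, 1965.

\bibitem{Durrett2019}
R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge University Press, 2019.

\bibitem{Sampford1953}
M.~R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol.~24, no.~1, 1953.

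\end{thebibliography}

\end{document}
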